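# Batch Active Learning in Gaussian Process Regression using Estimated Derivatives: Dimension Two is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Batch Active Learning in Gaussian Process regression when derivatives are computed from the noisy labels of a few neighbouring points. For a growing pool of scattered points and fixed hyperparameters, we prove that the method can be consistent if and only if the input dimension is at least three. In the plane, no selection rule brings the error below a constant multiple of the noise in a single label. When the whole planar pool is used, the predictive covariance vanishes while the actual error converges to a Gaussian free field, up to a continuous correction.

## 1 Introduction

Batch Active Learning (BAL) labels several informative inputs per round. In Gaussian Process (GP) regression, a batch can be scored by the determinant, trace or maximum eigenvalue of its predictive covariance matrix. Yu et al. [1] added derivative observations to this scheme, calling the result *BALGPD*. They proved that, on the same points, its predictive covariance never exceeds that of the derivative-free scheme *BALGP*.

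Their analysis treats a gradient as a separate measurement. In their two applications, however, gradients are estimated. In particular, their map reconstruction experiment draws a random pool of positions and estimates each gradient from the heights at the four nearest neighbours. The predictive covariance shrinks wherever the gradients come from, because it does not depend on the observed values. This raises a question: *does the reconstructed map still converge to the true one when the labels are noisy?*

Two effects compete. A denser pool supplies more gradients, but each is a difference quotient over a shorter distance and is therefore noisier. Moreover, neighbouring estimates share labels, so their errors might cancel, as they do for central differences on a grid. An active learner might even find a subset on which they cancel particularly well.

Our contributions are:

- We prove an error lower bound that holds simultaneously for all subsets of the pool, hence for every optimality criterion and batch size. It rules out consistency for $d\le2$. For $d\ge3$ it gives the best attainable variance up to a constant.
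- We determine the variance on the whole pool in every dimension. In the plane we obtain its leading constant and the limiting error field.
- We show that, in the plane, down-weighting the gradients restores consistency only when they no longer reduce the integrated predictive variance to first order.

Section 2 reviews related work and Section 3 specifies the model. Section 4 states the results, Section 5 relates them to map reconstruction, and Section 6 concludes. Complete proofs are in the supplementary materials.

## 2 Related Work

GPs with derivative observations are well established (e.g. [2,3,4]). Zimmer et al. [5] used the determinant of the predictive covariance for exploration, and Yu et al. [1] combined the two ideas. Hall and Yatchew [7] showed that derivative data can reduce the nonparametric dimension of a regression problem, and Brogat-Motte et al. [8] recently obtained fast rates for kernel methods with differential data. Fisher et al. [9] analysed training on noisy gradients in random feature models. In these analyses the derivatives are additional data. The order of the maximum effective dimension of the squared exponential kernel, which appears as $m^d$ below, was determined by Janz et al. [10].

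Derivatives computed from the labels have also been used as training targets (e.g. [11,12]). These studies are empirical, and Lopedoto et al. [12] point out that short distances amplify noise. Meyer et al. [6] studied gradient estimation from scattered terrain data. Ausset et al. [13] bounded the pointwise error of nearest-neighbour gradients for a growing number of neighbours, and Liu and De Brabanter [14] analysed smoothed difference quotients in one dimension. These works concern the gradient itself. We ask what happens to the regression function when the estimates are fed back into the model.

The closest precedent for our planar asymptotics comes from optics. Fried [15] and Hudgin [16] found that reconstructing a wavefront from *independently measured* slopes on a grid propagates noise logarithmically. The underlying object is the Gaussian free field [17]. Our slopes are dependent, and the main difficulty is to prove that their errors do not cancel on any subset. We know of no earlier result of this kind. Our law of large numbers uses the localisation idea familiar from geometric probability (e.g. [18]).

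## 3 Batch Active Learning with Estimated Derivatives

Let $\mathcal X=[0,1]^d$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal X)$. The pool $\{x_i\}_{i\in P}$ is a Poisson process of intensity $M$ on $\mathcal X$. Its labels are $y_i=f(x_i)+\varepsilon_i$, with independent $\varepsilon_i\sim\mathcal N(0,\tau^2)$ and $\tau>0$. We use a fixed squared exponential kernel
$$k(x,x')=\sigma_f^2\exp\Big(-\sum_{l=1}^d\frac{(x^{(l)}-x'^{(l)})^2}{2\ell_l^2}\Big),$$
with reproducing kernel Hilbert space $\mathcal H$.

### 3.1 Gradient Estimation

Fix $q\ge d+2$. This includes the choice $d=2$, $q=4$ of [1]. The *stencil* $J_i$ consists of $i$ and its $q$ nearest neighbours in the pool. We solve the first-order equations in [1, supplementary] by ordinary least squares, without the distance normalisation displayed there:
$$G_i(y)=\arg\min_{b\in\mathbb R^d}\sum_{j\in J_i}\big(y_j-y_i-b\cdot(x_j-x_i)\big)^2=:\sum_jD_{ij}y_j.\tag{1}$$
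Here $D_{ij}\in\mathbb R^d$ vanishes for $j\notin J_i$. The estimate is exact for affine functions.

### 3.2 The Active Learning Algorithm

Suppose the algorithm has selected a set $S\subseteq P$. Let the model assign noise variance $\sigma^2$ to values and $\sigma^2/\kappa$ to partial derivatives, where $0\le\kappa\le1$. Its posterior mean is
$$\hat f_S=\arg\min_{g\in\mathcal H}\ \sum_{i\in S}\Big[(y_i-g(x_i))^2+\kappa|G_i(y)-\nabla g(x_i)|^2\Big]+\sigma^2\|g\|_{\mathcal H}^2.\tag{2}$$
Thus $\kappa=1$ is *BALGPD* and $\kappa=0$ is *BALGP*. With $\tilde\Sigma_p$ the predictive covariance of the function values, define
$$R(S)=\mathbb E_\varepsilon\|\hat f_S-f\|^2,\qquad R_0(S)=\mathbb E_\varepsilon\|\hat f_S-\mathbb E_\varepsilon\hat f_S\|^2,\qquad \mathcal U_\kappa(S)=\int_{\mathcal X}\tilde\Sigma_p(x)\,dx.$$
These are the actual error, its variance part, and the error reported by the model. We have $R\ge R_0$, and $R_0$ does not depend on $f$.

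As in the theoretical part of [1], hyperparameters do not depend on the labels. Consequently, neither does the set selected under D-, A- or E-optimality. A bound for all $S$ therefore covers every criterion, batch size and number of rounds.

## 4 Theoretical Analysis

We let $M\to\infty$ and put
$$h=M^{-1/d},\qquad m=\frac{\log M}{\log\log M}.$$
Constants $c,C>0$ may depend on fixed parameters, but not on $M$ or $S$. The symbol $\Lambda$ denotes a factor $(\log M)^C$, and all three may change from line to line. *With high probability* (w.h.p.) means with probability tending to one over the pool. Unless stated otherwise, $\sigma$ is fixed.

### 4.1 A Lower Bound for Every Selection Rule

**Theorem 1.** *For $c_0,\delta>0$ there is $c>0$ such that the following holds for all large $M$ and $c_0m^{-2}\le\kappa\le1$. With probability at least $1-\delta$, every nonempty $S\subseteq P$ satisfies*
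$$R_0(S)\ge c\,\tau^2M^{2/d-1}m^{d-2}.\tag{3}$$
*For $d\le2$, every such $S$ also satisfies $R_0(S)\ge\tau^2M^{2/d}/(\Lambda|S|)$.*

*Sketch.* An algebraic argument excludes exact cancellation between stencils, and a percolation argument makes this quantitative for all subsets at once. For any large subset, a commutator identity produces order $m^d$ test functions on which the derivative terms are at least comparable to the value terms. Each yields a direction of error. The full proof is in Section C.

For $d=2$, the right side of (3) is the constant $c\tau^2$.

### 4.2 Error on the Whole Pool

Consider a Poisson process of unit intensity on $\mathbb R^d$ with an added point $0$ at the origin, and define
$$\beta=\frac1d\,\mathbb E\Big|\sum_iD_{i0}\Big|^2.$$
The sum is the total weight of one label in all gradient estimates. It would vanish for central differences on a grid. We show that $0<\beta<\infty$.

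**Theorem 2.** *Fix $\kappa\in(0,1]$ and $f\in\mathcal H$. W.h.p.,*
$$R_0(P)\ \begin{cases}\asymp\tau^2M,&d=1,\\[2pt] =(1+o(1))\,\dfrac{\beta\tau^2}{2\pi}\log\log M,&d=2,\\[6pt] \asymp\tau^2M^{2/d-1}m^{d-2},&d\ge3.\end{cases}$$
*In each case $R_0(P)\asymp M^{2/d}\,\mathcal U_\kappa(P)$ and $R(P)-R_0(P)\le\Lambda h^2+C/M$. For $\kappa=0$, in contrast, $R(P)\le Cm^d/M$.*

Theorems 1 and 2 together show that some selection is consistent exactly when $d\ge3$. Even then, estimated gradients make the best attainable error polynomially larger than that of *BALGP* on the same pool.

In the plane we can identify the error itself. Let $\varphi_1,\varphi_2,\dots$ be the orthonormal cosine basis of $L^2(\mathcal X)$, with $-\Delta\varphi_s=\lambda_s\varphi_s$ and $0=\lambda_1<\lambda_2\le\cdots$. Let $H^{-r}$ be the space with squared norm $\sum_s(1+\lambda_s)^{-r}\langle\cdot,\varphi_s\rangle^2$.

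**Theorem 3.** *Let $d=2$, and fix $\kappa\in(0,1]$ and $f\in\mathcal H$. For every $r>0$,*
$$\hat f_P-f\ \longrightarrow\ \tau\sqrt\beta\sum_{s\ge2}\frac{\kappa\sqrt{\lambda_s}}{1+\kappa\lambda_s}\,\gamma_s\varphi_s$$
*in distribution in $H^{-r}$, where the $\gamma_s$ are independent standard normal variables.*

*Sketch of Theorems 2 and 3.* A law of large numbers turns (2) into a Neumann problem for $1-\kappa\Delta$, driven by the divergence of white noise. The kernel resolves frequencies up to order $m$. The full proofs are in Section D.

*Remark.* The Neumann Gaussian free field is $\sum_{s\ge2}\lambda_s^{-1/2}\gamma_s\varphi_s$. Its coefficients differ from those of the series above by $O(\lambda_s^{-3/2})$, which is summable. The difference is therefore a continuous function.

### 4.3 Changing the Noise Levels

One may try to repair the planar model by declaring the observations noisier.

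**Theorem 4.** *Let $d=2$ and $f\in\mathcal H$.*

1. *Fix $\sigma$ and let $\kappa=\kappa_M\in[0,1]$. Then $R(P)\to0$ in probability if and only if $\kappa m^2\to0$. In that case $\mathcal U_\kappa(P)/\mathcal U_0(P)\to1$ in probability.*
2. *Let $\kappa=1$ and $f\neq0$. There is no deterministic sequence $\sigma=\sigma_M$, bounded away from zero, for which $R(P)\to0$ in probability.*

*Sketch.* Necessity in the first part is Theorem 1. Below that threshold, the gradient term is negligible on most of the resolved directions. In the second part, a common noise level large enough to suppress the error field leaves a bias. The full proof is in Section E.

## 5 Implications for Map Reconstruction

The experiment in [1] has $d=2$, a pool of roughly $10^4$ positions and a few hundred selected points. Our lower bounds are proportional to $\tau^2$, and that experiment uses a precise elevation model, so they do not contradict the improvement reported there.

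They do limit its extension to noisy surveys. With $N$ selected points, the error is at least $\tau^2M/(\Lambda N)$. Enlarging the candidate pool at a fixed budget therefore eventually makes the map worse. Selecting every point does not help either: the model then understates its mean squared error by a factor of order $M$.

## 6 Discussion & Conclusion

The covariance ordering of [1] remains true for estimated derivatives, but it no longer describes the actual error. Dimension two, the dimension of map reconstruction, is critical for consistency.

Our lower bound is sharp for the variance when $d\ge3$. The whole pool matches it up to a factor $\log\log M$ when $d=2$, and up to a factor $m$ when $d=1$. We have not treated hyperparameters fitted to the labels, distance-weighted stencils, or a number of neighbours growing with $M$. The last is a natural candidate for a remedy.

---

# Supplementary

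Fix $S$ and let $e=\hat f_S-\mathbb E_\varepsilon\hat f_S$. Define
$$a(u,g)=\sum_{i\in S}\big[u(x_i)g(x_i)+\kappa\nabla u(x_i)\cdot\nabla g(x_i)\big],\qquad A=a+\sigma^2\langle\cdot,\cdot\rangle_{\mathcal H},$$
$$z_j(g)=\mathbf 1_{j\in S}\,g(x_j)+\kappa\sum_{i\in S}D_{ij}\cdot\nabla g(x_i),\qquad V(g)=\sum_jz_j(g)^2,\qquad Z_j^S=\sum_{i\in S}D_{ij}.$$
The normal equations of (2) give, for $g\in\mathcal H$,
$$A(e,g)=\sum_jz_j(g)\varepsilon_j,\qquad\text{so}\qquad\mathbb E_\varepsilon A(e,g)^2=\tau^2V(g).\tag{4}$$
On the exponentially unlikely event $|P|<q+2$, set all $D_{ij}=0$.

## A Gradient Estimates on a Scattered Pool

### A.1 Basic Bounds

By Stone's lemma [19], each point belongs to at most $C$ stencils. Put $\rho_i=h(\sum_j|D_{ij}|^2)^{1/2}$.

**Lemma 1.** $\mathbb E\sum_{i\in P}\rho_i^{5/2}\le CM$.

*Proof.* Let $B_i=\sum_{j\in J_i}(x_j-x_i)(x_j-x_i)^T$. Then $D_{ij}=B_i^{-1}(x_j-x_i)$ for $j\in J_i\setminus\{i\}$, and $\sum_jD_{ij}=0$. Hence $\rho_i^2\le Ch^2/\lambda_{\min}(B_i)$.

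By the Mecke formula, it suffices to bound the moment for a point added at an arbitrary $x\in\mathcal X$. Condition on the distance $r$ to its $(q+1)$-th neighbour. The first $q$ neighbours are independent and uniform on the part of $\mathcal X$ within distance $r$ of $x$, which has volume at least $cr^d$.

If $\lambda_{\min}\le t^2r^2$, then some $v$ in a fixed $t$-net of the unit sphere satisfies $|v\cdot(x_j-x)|\le2tr$ for all $q$ neighbours. This has probability at most $Ct^{1-d}t^q\le Ct^3$ for $t\le1$. Also $\mathbb P(r\le th)\le Ct^{d(q+1)}$. Both exponents exceed $5/2$, which proves the claim. ∎

Partition $\mathcal X$ into equal cubic *cells* of side between $h\log^2M$ and $2h\log^2M$. W.h.p. each cell $Q$ contains between $q+1$ and $2M|Q|$ points, and $\sum_i\rho_i^{5/2}\le M\log M$. We work on this event in all w.h.p. statements. On it, $|P|\le2M$ and every stencil has diameter at most $Ch\log^2M$.

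Put $\chi_j=\mathbf 1_{j\in S}+\sum_{i\in S:\,j\in J_i}\rho_i$. For $x\in\mathcal X$ within distance $\Lambda h$ of $x_j$, the mean value theorem and Stone's lemma give
$$|z_j(g)-\kappa Z_j^S\cdot\nabla g(x)|\le\Lambda\|g\|_{C^2}\chi_j,\qquad\sum_j\chi_j^2\le C\sum_{i\in S}(1+\rho_i^2)\le\Lambda M.\tag{5}$$
Since $\max_i\rho_i^2\le\Lambda M^{4/5}$, we also have
$$V(g)\le\Lambda M^{4/5}h^{-2}a(g,g).\tag{6}$$

### A.2 Absence of Cancellation

**Lemma 2.** *Almost surely, for every $S\subseteq P$ and $i_0\in S$, the vectors $Z_j^S$, $j\in J_{i_0}$, span $\mathbb R^d$ (provided $|P|\ge q+2$).*

*Proof.* There are countably many combinatorial possibilities for $S$, $i_0$ and the stencils. Fix one, and write $J=J_{i_0}$. With these index sets prescribed, (1) makes
$$\Gamma=\sum_{j\in J}Z_j^S(x_j-x_{i_0})^T$$
a rational function of the positions. It suffices to find one configuration with $\det\Gamma\ne0$. In that configuration the prescribed stencils need not consist of nearest neighbours.

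Take $\zeta_{i_0}=0$, and let all other $\zeta_j\in\mathbb R^d$ have algebraically independent coordinates. For small rational $\eta,t>0$, set
$$x_j=\eta\zeta_j\quad(j\in J),\qquad x_j=\operatorname{diag}(1,t,\dots,t^{d-1})\,\zeta_j\quad(j\notin J).$$
Then $\Gamma=\sum_{i\in S}\Gamma_i$, where $\Gamma_iv=G_i(y^v)$ and $y^v_j=\mathbf 1_{j\in J}\,v\cdot x_j$. We have $\Gamma_{i_0}=I$, and $\Gamma_i=0$ if $J_i\cap J=\emptyset$.

For any other $i$, choose $j_0\in J_i\cap J$. Let $F_i=\operatorname{span}\{x_j:j\in J_i\setminus J\}$ and $s=\dim F_i=\min(d,|J_i\setminus J|)$. If $v\perp F_i$, then $y^v$ is linear on $J_i$, so $\Gamma_iv=v$.

For a general unit vector $v$, put $b=\Gamma_iv$. The data are $O(\eta)$, hence so are the fitted differences in (1). With $C$ independent of $\eta$ and $t$, this gives
$$|b\cdot(\zeta_j-\zeta_{j_0})|\le C\quad(j\in J_i\cap J),\qquad|b\cdot(x_j-\eta\zeta_{j_0})|\le C\eta\quad(j\in J_i\setminus J).\tag{7}$$
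At $\eta=0$ the $q$ nonzero vectors in (7) span $\mathbb R^d$. So $\Gamma_i$ stays bounded as $\eta\to0$. Along a subsequence it converges to a possibly oblique projection onto $F_i^\perp$, which still obeys the first bound in (7).

Now let $t\to0$. The top $s\times s$ minor of a spanning matrix of $F_i$ dominates its other maximal minors, so $F_i\to\operatorname{span}(\mathbf e_1,\dots,\mathbf e_s)$. These coordinate vectors and the vectors $\zeta_j-\zeta_{j_0}$, $j\in J_i\cap J$, together span $\mathbb R^d$. Hence the projections stay bounded. A subsequential limit is a projection onto $\operatorname{span}(\mathbf e_{s+1},\dots,\mathbf e_d)$, that is, a matrix
$$\begin{pmatrix}0&0\\ *&I_{d-s}\end{pmatrix}.$$
The iterated limit of $\Gamma$ is therefore lower triangular with all diagonal entries at least one. So $\det\Gamma\neq0$ for suitable $\eta,t$. ∎

**Lemma 3.** *There are weights $\omega_i\in(0,1]$, depending only on the pool, with $\mathbb E\sum_i\omega_i^{-1}\le CM$. W.h.p. $\min_i\omega_i\ge1/\Lambda$ and, for all $S\subseteq P$ and $g\in C^2(\mathcal X)$,*
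$$V(g)\ge\kappa^2h^{-2}\sum_{i\in S}\omega_i|\nabla g(x_i)|^2-\Lambda\|g\|_{C^2}^2\sum_{i\in S}(1+\rho_i^2).\tag{8}$$

*Proof.* **Good boxes.** Tile $\mathcal X$ by half-open cubic *boxes* of side $r\in[Kh,2Kh]$, with $K$ a constant. Distances between boxes are measured in the $\ell^\infty$ metric of their lattice, and *adjacent* means at distance one. Call a box *full* if every open ball of radius $r/2$ centred in it contains at least $q+1$ pool points. We use the following fact:

> (∗) If $j\in J_i$, and $x$ lies on the segment $[x_i,x_j]$ with $|x-x_j|\ge r/2$, then the box of $x$ is not full.

Indeed, the ball of radius $r/2$ about $x$ lies in the open ball of radius $|x_i-x_j|$ about $x_i$, which has at most $q$ points.

Call a box $Q$ *good* if it and all adjacent boxes are full, and
$$\sum_{j\in J_i}(v\cdot Z_j^S)^2\ge\eta h^{-2}\quad\text{for all }x_i\in Q,\ S\ni i,\ |v|=1.\tag{9}$$
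Otherwise call it *bad*. Under the fullness condition, (∗) shows that every stencil involved in (9) has its centre within $r$ of $x_i$ and has radius less than $r/2$. So goodness depends only on the points in boxes within distance two of $Q$.

We can make $\mathbb P(Q\text{ is bad})$ smaller than any given $p>0$. First take $K$ large, so that fullness is likely. Then take $\eta$ small, using Lemma 2. These choices are uniform in $Q$ and large $M$: after rescaling by $r$, there are finitely many neighbourhood shapes, and the Poisson laws on each have uniformly bounded densities with respect to the law of intensity $(2K)^d$.

**Clusters.** A *cluster* is either one good box or a connected component of bad boxes. For a cluster $\mathcal C$, let $\mathcal N(\mathcal C)$ be the set of pool points in boxes within distance two of it. Put $n(\mathcal C)=|\mathcal C|+|\mathcal N(\mathcal C)|$, where $|\mathcal C|$ counts boxes.

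At most $C_d^s$ connected sets of $s$ boxes contain a given box. Each has at least $s/5^d$ boxes at mutual distance at least five, and their states are independent. For small $p$, the cluster of a given box therefore satisfies $\mathbb P(|\mathcal C|\ge s)\le e^{-s}$ for $s\ge2$. Poisson tail bounds then give
$$\mathbb P(n(\mathcal C)>t)\le C\exp(-ct^{1/d}).$$
For $x_i\in\mathcal C$, set $\omega_i=c\,n(\mathcal C)^{-4}$ with $c$ small. Summing fifth moments of $n$ over boxes gives $\mathbb E\sum_i\omega_i^{-1}\le CM$. A union bound gives $\max_{\mathcal C}n(\mathcal C)\le\Lambda$ w.h.p.

**One cluster.** We claim that, whenever $S$ meets $\mathcal C$,
$$\sum_{j\in\mathcal N(\mathcal C)}(v\cdot Z_j^S)^2\ge c\,n(\mathcal C)^{-3}h^{-2}\quad\text{for all }|v|=1.\tag{10}$$
If $S$ meets a good box equal or adjacent to $\mathcal C$, this follows from (9). Otherwise $\mathcal C$ is bad and $S$ meets no adjacent cluster.

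By (∗), each point of $J_i$ lies within $r/2$ of a point in the cluster of $x_i$. Hence two stencils can intersect only if their centres lie in equal or adjacent clusters. Let $S_0$ be the part of $S$ in $\mathcal C$, and let $J_0=\bigcup_{i\in S_0}J_i\subseteq\mathcal N(\mathcal C)$. It follows that $Z_j^S=Z_j^{S_0}$ on $J_0$. For any $x_0\in\mathcal C$, exactness on affine functions gives
$$\sum_{j\in J_0}(v\cdot Z_j^S)\ v\cdot(x_j-x_0)=|S_0|\ge1.$$
There are at most $n(\mathcal C)$ terms, and $|x_j-x_0|\le Cn(\mathcal C)h$. Cauchy–Schwarz proves (10).

**Summation.** For $i\in S$ with $x_i\in\mathcal C$, apply (10) in the direction of $\nabla g(x_i)$ and use (5):
$$c\kappa^2h^{-2}n(\mathcal C)^{-3}|\nabla g(x_i)|^2\le\sum_{j\in\mathcal N(\mathcal C)}\big(z_j(g)^2+\Lambda\|g\|_{C^2}^2\chi_j^2\big).$$
Divide by $n(\mathcal C)$, and sum over the at most $n(\mathcal C)$ such points and then over clusters. Each $j$ belongs to at most $5^d$ of the sets $\mathcal N(\mathcal C)$, so (8) follows. ∎

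## B Polynomial Estimates

Let $\mathcal P_n$ be the polynomials of degree at most $n$ in each variable, and let $w(x)=\exp(-\sum_l(x^{(l)})^2/2\ell_l^2)$. The functions $\sigma_fw(x)x^\alpha/(\ell^\alpha\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$ [20]. In particular, $\mathcal H$ is dense in $C^1(\mathcal X)$.

The coefficients of $p\in\mathcal P_n$ are at most $C^n\|p\|_\infty$. Hence, for each $\eta>0$, there is $c>0$ such that, for large $M$,
$$\|wp\|_{\mathcal H}\le M^\eta\|p\|_\infty\qquad(p\in\mathcal P_n,\ n\le cm).\tag{11}$$

The reproducing property gives $\|\partial^\alpha g\|_\infty\le C^{|\alpha|+1}\sqrt{\alpha!}\,\|g\|_{\mathcal H}$. Taylor truncation at a suitable degree $n_*\asymp m$ therefore defines a linear map $\Pi:\mathcal H\to\mathcal P_{n_*}$ with
$$\|g-\Pi g\|_{C^2}\le M^{-10}\|g\|_{\mathcal H},\qquad\|g\|_{C^2}\le\Lambda\|g\|+M^{-9}\|g\|_{\mathcal H}.\tag{12}$$
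The second bound follows from the first and the Markov–Nikolskii inequality $\|p\|_{C^2}\le Cn^C\|p\|$ on $\mathcal P_n$. We write $d_*=\dim\mathcal P_{n_*}\asymp m^d$.

The next lemma holds for arbitrary measures, which lets us handle arbitrary selections. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

**Lemma 4.** *Let $n\ge1$.*

1. *For every $\eta>0$ and probability measure $\nu$ on $\mathcal X$, there is a subspace of $\mathcal P_n$, of codimension at most $\eta\dim\mathcal P_n$, on which $n\|p\|_\nu+\|\nabla p\|_\nu\le C_\eta n\|p\|$. The constant depends only on $\eta$ and $d$.*
2. *If $\mu$ is a finite measure on $\mathcal X$ and $\|\cdot\|_\mu$ is a norm on $w\mathcal P_{2n+1}$, then this space has a subspace of dimension at least $(n+1)^d/3$ on which $\|\nabla g\|_\mu\ge(n/2)\|g\|_\mu$.*

*Proof.* Let $T_j,U_j$ be the Chebyshev polynomials of the first and second kind, shifted to $[0,1]$.

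**Part 1.** Put $D=\dim\mathcal P_n$. Call a family of linear maps on $D$-dimensional Euclidean spaces *tame* if, for every $\eta$, each map has norm at most $C_\eta$ on a subspace of codimension at most $\eta D$. Compositions of tame maps are tame. By the singular value decomposition, either of the following makes $L$ tame:

- (i) $\|L\|_{\rm HS}^2\le CD$;
- (ii) $\|L^{-1}\|\le C$ and $|\det L|\le C^D$, since then the $j$-th largest singular value is at most $C^{2D/j}$.

Let $|p|_T$ be the Euclidean norm of the tensor Chebyshev coefficients. The identity map from $|\cdot|_T$ to $\|\cdot\|_\nu$ satisfies (i), because $|T_j|\le1$.

The identity map from $\|\cdot\|$ to $|\cdot|_T$ satisfies (ii). Indeed, $\|p\|\le C|p|_T$ because the arcsine density is bounded below. Also, the change from normalised Legendre to Chebyshev polynomials is triangular, with bounded diagonal entries $\sqrt{2j+1}\binom{2j}j2^{1-2j}$ for $j\ge1$.

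Finally, $T_j'=2jU_{j-1}$. So, in the norm $|\cdot|_T$, the map $n^{-1}\partial_l$ is a bounded map followed by $T_j\mapsto U_j$ in variable $l$. The latter is triangular with diagonal entries $1$ or $2$. Its inverse is bounded because $T_j=(U_j-U_{j-2})/2$ for $j\ge2$, so it satisfies (ii). Composing these maps and intersecting $d+1$ subspaces proves Part 1.

**Part 2.** Diagonalise $\|\partial_1g\|_\mu^2$ relative to $\|g\|_\mu^2$ on $w\mathcal P_{2n+1}$. Let $E$ be spanned by the eigenvectors with eigenvalue at least $n^2/4$, and $E'$ by the others.

Put $\phi_1=T_n(x^{(1)})$ and $\phi_2=T_{n+1}(x^{(1)})$. From $|\sin\theta|\le|\sin n\theta|+|\sin(n+1)\theta|$ we get $|\partial_1\phi_1|+|\partial_1\phi_2|\ge2n$ on $\mathcal X$.

If $3\dim E<(n+1)^d$, some nonzero $g\in w\mathcal P_n$ has $g,\phi_1g,\phi_2g\in E'$. Then, for $l=1,2$,
$$\|g\,\partial_1\phi_l\|_\mu\le\|\partial_1(\phi_lg)\|_\mu+\|\phi_l\,\partial_1g\|_\mu<n\|g\|_\mu.$$
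Adding these gives $2n\|g\|_\mu<2n\|g\|_\mu$, a contradiction. ∎

## C Proof of Theorem 1

By scaling, take $\tau=1$. Let $\nu=\sum_{i\in P}\omega_i^{-1}\delta_{x_i}$. We work on the events of Section A together with $\nu(\mathcal X)\le CM/\delta$. Their intersection has probability at least $1-\delta$ and does not depend on $S$.

Put $N=|S|$. The function $e$ solves (2) with labels $\varepsilon$. Comparing it with $g=0$ gives
$$\mathbb E_\varepsilon\|e\|_{\mathcal H}^2\le\sigma^{-2}\sum_{i\in S}(1+h^{-2}\rho_i^2)\le M^4.\tag{13}$$

**Step 1: small sets.** By density, we can fix a finite combination $g_0$ of kernel sections with $g_0\ge1/2$ and $|\nabla g_0|\ge1/2$ on $\mathcal X$. Then $|A(e,g_0)|\le CN\|e\|_{C^1}$.

We have $\sum_jz_j(g_0)=\sum_{i\in S}g_0(x_i)\ge N/2$, with at most $(q+1)N$ nonzero terms. Thus $V(g_0)\ge cN$, and (4), (12), (13) give
$$R_0(S)\ge\frac{V(g_0)}{\Lambda N^2}\ge\frac1{\Lambda N}.$$
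This proves (3) if $N<M^{1-9/(4d)}$, a case that does not occur for $d\le2$. Otherwise, Hölder's inequality gives
$$\sum_{i\in S}(1+\rho_i^2)\le N+N^{1/5}(M\log M)^{4/5}\le\Lambda NM^{9/(5d)}.$$
As $9/5<2$, (8) yields $V(g_0)\ge M^{2/d}N/\Lambda$. Hence $R_0(S)\ge M^{2/d}/(\Lambda N)$. This is the second assertion of the theorem. It also proves (3) unless $N\ge M/\Lambda_1$, where $\Lambda_1$ is a fixed power of $\log M$. We assume this from now on.

**Step 2: test functions.** Let $\mu=\sum_{i\in S}\omega_i\delta_{x_i}$, $\eta=1/(100d)$ and $n=\lfloor c_1m\rfloor$. We claim that, for small $c_1$,
$$\|g\|_{\mathcal H}^2\le M^{5\eta-1}\|g\|_\mu^2\qquad(g\in w\mathcal P_{2n+1}).\tag{14}$$
The Brudnyi–Ganzburg inequality [21] states that $\|p\|_\infty\le(4d/|F|)^s\sup_F|p|$ for every polynomial of total degree at most $s$ and every $F\subseteq\mathcal X$ of positive volume $|F|$.

Write $g=wp$ with $\|p\|_\infty=1$. Since $M^{1/m}=\log M$, the set $\{|p|\le2M^{-\eta}\}$ has volume at most
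$$8d(\log M)^{-\eta/(3dc_1)}\le\frac1{4\Lambda_1}$$
for small $c_1$. On each cell of Section A.1, $p$ varies by at most $\Lambda h<M^{-\eta}$. So at most $M/(2\Lambda_1)\le N/2$ pool points have $|p|\le M^{-\eta}$. It follows that $\|g\|_\mu^2\ge M^{1-3\eta}$, and (11) gives (14).

Let $E$ be the subspace given by Lemma 4(2). Then $\dim E\ge cm^d$, and $\|g\|_\mu\le(2/n)\|\nabla g\|_\mu$ on $E$.

**Step 3: noise in the test functions.** Let $g\in E$. By (14), the error term in (8) is at most $\Lambda M^{5\eta}\|\nabla g\|_\mu^2$. Hence
$$V(g)\ge\tfrac12\kappa^2h^{-2}\|\nabla g\|_\mu^2.$$
To remove the prior term, define $\tilde g\in\mathcal H$ by $A(\tilde g,\cdot)=\sigma^2\langle g,\cdot\rangle_{\mathcal H}$. Then $a(e,g)=A(e,g-\tilde g)$ and $A(\tilde g,\tilde g)\le\sigma^2\|g\|_{\mathcal H}^2$. By (6) and (14),
$$V(\tilde g)\le\Lambda M^{5\eta-1/5}h^{-2}\|\nabla g\|_\mu^2=o(V(g)),$$
uniformly in $g$ and $S$. Since $\sqrt V$ is a seminorm, (4) gives $\mathbb E_\varepsilon a(e,g)^2=(1+o(1))V(g)$.

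By (12), $|a(e-\Pi e,g)|\le CM^{-9}\|e\|_{\mathcal H}\|g\|_{\mathcal H}$, which is negligible by (13) and (14). Therefore
$$\mathbb E_\varepsilon\,a(\Pi e,g)^2\ge\tfrac14\kappa^2h^{-2}\|\nabla g\|_\mu^2\qquad(g\in E).\tag{15}$$

**Step 4: conversion to $L^2$ error.** For $g\in E$, define $\psi_g\in\mathcal P_{n_*}$ by $\langle p,\psi_g\rangle=a(p,g)$ for all $p\in\mathcal P_{n_*}$. By (15), the map $g\mapsto\psi_g$ is injective. Cauchy–Schwarz gives
$$|a(p,g)|\le\|p\|_\nu\|g\|_\mu+\kappa\|\nabla p\|_\nu\|\nabla g\|_\mu\le\Big(\frac2n\|p\|_\nu+\kappa\|\nabla p\|_\nu\Big)\|\nabla g\|_\mu.$$
Apply Lemma 4(1) to $\nu/\nu(\mathcal X)$ and use $\kappa\ge c_0m^{-2}$. We obtain a subspace $W\subseteq\mathcal P_{n_*}$, of codimension at most $\frac12\dim E$, such that
$$|a(p,g)|\le C\sqrt M\,\kappa m\,\|p\|\,\|\nabla g\|_\mu\qquad(p\in W,\ g\in E).$$
The space $W'=W\cap\{\psi_g:g\in E\}$ has dimension at least $\frac12\dim E$. For $\psi_g\in W'$, taking $p=\psi_g$ shows that $\|\psi_g\|\le C\sqrt M\kappa m\|\nabla g\|_\mu$. So (15) becomes
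$$\mathbb E_\varepsilon\langle\Pi e,\psi\rangle^2\ge c\,M^{2/d-1}m^{-2}\|\psi\|^2\qquad(\psi\in W').$$
Summing over an orthonormal basis of $W'$ gives $\mathbb E_\varepsilon\|\Pi e\|^2\ge cM^{2/d-1}m^{d-2}$. By (12) and (13), the same bound holds for $e$. ∎

## D Proofs of Theorems 2 and 3

From now on $S=P$. Put $\bar A=A/M$ and
$$\langle u,g\rangle_\kappa=\langle u,g\rangle+\kappa\langle\nabla u,\nabla g\rangle,\qquad\|g\|_*^2=\|g\|^2+M^{-2}\|g\|_{\mathcal H}^2.$$
We write $V(u,g)$ for the bilinear form associated with $V$. The numbered estimates below are uniform in $\kappa\in[0,1]$.

**Lemma 5.** *We have $0<\beta<\infty$. Moreover, w.h.p., for all $u,g\in\mathcal H$,*
$$\Big|\frac{a(u,g)}M-\langle u,g\rangle_\kappa\Big|+\Big|\frac{h^2V(u,g)}M-\beta\kappa^2\langle\nabla u,\nabla g\rangle\Big|\le M^{-c}\|u\|_*\|g\|_*.\tag{16}$$

*Proof.* Let $\Theta_j=h^2Z_j^P(Z_j^P)^T$. Extend the pool to a Poisson process on $\mathbb R^d$, and let $\Theta_j^\infty$ be the same matrix computed in the extension. Put $r=Ch\log^2M$. Let $\Theta_j'$ be computed in the extension using only stencils of radius at most $r$, and replaced by zero if its norm exceeds $M^{1/4}$. It depends only on the points within $2r$ of $x_j$.

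The proof of Lemma 1 also applies to the extension. With Stone's lemma and stationarity, it gives $\mathbb E\sum_{j\in P}|\cdot|^{5/4}\le CM$ for all three families. In particular, $\beta<\infty$. If $\beta=0$, all the $\Theta_j^\infty$ would vanish almost surely. The proof of Lemma 2 excludes this, because only finitely many stencils meet a given one.

By scaling and isotropy, $\mathbb E\sum_{x_j\in Q}\Theta_j^\infty=\beta M|Q|I$ for every cube $Q\subseteq\mathcal X$.

Outside an event of probability $O(M^{-10})$, every stencil of either process that contains a pool point has radius at most $r$. The three matrices then agree unless $x_j$ is within $2r$ of the boundary or $|\Theta_j^\infty|>M^{1/4}$. The expected number of indices where they disagree is therefore at most $M^{1-c}$. By Hölder's inequality, their expected total contribution is also at most $M^{1-c}$, with a smaller $c$.

Group the points into cubes of side $r$. The sum of $\Theta_j'$ over one group has second moment at most $\Lambda M^{1/2}$ and is independent of all but $C$ other groups. So $\sum_{x_j\in Q}\Theta_j'$ has variance at most $\Lambda M^{3/2}$. For some $c'>0$, we conclude that
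$$\mathbb E\Big|M^{-1}\sum_{x_j\in Q}\Theta_j-\beta|Q|I\Big|\le M^{-c'}\quad\text{for every cube }Q\subseteq\mathcal X.$$

Partition $\mathcal X$ into about $M^{c'/2}$ equal cubes, apply Markov's inequality to the sum of these errors, and approximate a test function by a constant on each cube. W.h.p., for all $\phi\in C^1(\mathcal X)$,
$$\Big|M^{-1}\sum_j\phi(x_j)\Theta_j-\beta I\int\phi\Big|\le M^{-c}\|\phi\|_{C^1}.$$
The same argument applies with $\Theta_j$ and $\beta I$ replaced by $1$.

Finally, (5) shows that $h^2V(u,g)$ differs from $\kappa^2\sum_j\nabla u(x_j)^T\Theta_j\nabla g(x_j)$ by at most $\Lambda hM\|u\|_{C^2}\|g\|_{C^2}$. Since $\|g\|_{C^2}\le\Lambda\|g\|_*$ by (12), this proves (16). ∎

It follows from (16) that
$$\bar A(g,g)\ge(1-M^{-c})\|g\|_\kappa^2+\frac{\sigma^2}{2M}\|g\|_{\mathcal H}^2\ge\tfrac12\|g\|_*^2.\tag{17}$$

**Bias.** Let $b=\mathbb E_\varepsilon\hat f_P-f$ and $r_i=G_i(f)-\nabla f(x_i)$. Exactness on affine functions gives $|r_i|\le\Lambda h\rho_i$. The normal equations and Cauchy–Schwarz give
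$$A(b,g)=\kappa\sum_ir_i\cdot\nabla g(x_i)-\sigma^2\langle f,g\rangle_{\mathcal H},\qquad A(b,b)\le\Lambda\kappa h^2M+\sigma^2\|f\|_{\mathcal H}^2.\tag{18}$$
Thus $R(P)-R_0(P)=\|b\|^2\le\Lambda\kappa h^2+C/M$.

**Upper bound on the variance.** Define $u_s\in\mathcal H$ by $\bar A(u_s,\cdot)=\langle\varphi_s,\cdot\rangle$. By (17),
$$t_s:=\bar A(u_s,u_s)=\sup_g\frac{\langle\varphi_s,g\rangle^2}{\bar A(g,g)}\le\frac{1+o(1)}{1+\kappa\lambda_s}.$$
As $\langle e,\varphi_s\rangle=A(e,u_s)/M$, equations (4), (16) and (17) give
$$\mathbb E_\varepsilon\langle e,\varphi_s\rangle^2=\frac{\tau^2V(u_s)}{M^2}\le\tau^2M^{2/d-1}(\beta\kappa+CM^{-c})\,t_s.\tag{19}$$

The operator $\mathcal T_\kappa:\varphi_s\mapsto u_s$ is $M/\sigma^2$ times the posterior covariance operator. Hence $\sum_st_s=\operatorname{tr}\mathcal T_\kappa=M\mathcal U_\kappa(P)/\sigma^2$. Its decreasing eigenvalues $\theta_s$ are the min–max values of $\|g\|^2/\bar A(g,g)$ on $\mathcal H$, so (17) gives $\theta_s\le(1+o(1))/(1+\kappa\lambda_s)$.

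The space $\ker\Pi$ has codimension at most $d_*$. By interlacing and (12),
$$\sum_{s>d_*}\theta_s\le\int_{\mathcal X}\sup_{g\in\ker\Pi}\frac{g(x)^2}{\bar A(g,g)}\,dx\le CM^{-19}.$$
Therefore
$$R_0(P)\le\tau^2M^{2/d-1}(\beta\kappa+CM^{-c})\operatorname{tr}\mathcal T_\kappa,\qquad\operatorname{tr}\mathcal T_\kappa\le(1+o(1))\sum_{s\le d_*}\frac1{1+\kappa\lambda_s}.\tag{20}$$

**Low frequencies.** Put $u_s^*=\varphi_s/(1+\kappa\lambda_s)$, so that $\langle u_s^*,g\rangle_\kappa=\langle\varphi_s,g\rangle$. The entire function $u_s^*/w$ is bounded by $C\exp(C\sqrt{\lambda_s})$ on the polydisc of radius $4$. Truncate its Taylor series at degree $\lfloor c_1m\rfloor$ and multiply by $w$.

Choose $c_1$ small enough for (11), and then $c_2$ small. For all $\lambda_s\le c_2m^2$, we obtain $g_s\in\mathcal H$ with
$$\|g_s-u_s^*\|_{C^1}\le e^{-cm},\qquad\|g_s\|_{\mathcal H}\le M^{1/4}.$$
For $v=u_s-g_s$ we have $\bar A(v,v)=\langle u_s^*,v\rangle_\kappa-\bar A(g_s,v)$. So (16) and (17) give
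$$\bar A(v,v)^{1/2}\le C\Big(\|u_s^*-g_s\|_\kappa+M^{-c}\|g_s\|_*+\frac\sigma{\sqrt M}\|g_s\|_{\mathcal H}\Big).\tag{21}$$
Hence $\|u_s-u_s^*\|_\kappa\le Ce^{-cm}$ and $\|u_s\|_*\le C$. Another use of (16) shows that, uniformly for $\lambda_s,\lambda_{s'}\le c_2m^2$,
$$\mathbb E_\varepsilon\langle e,\varphi_s\rangle\langle e,\varphi_{s'}\rangle=\tau^2M^{2/d-1}\Big[\frac{\beta\kappa^2\lambda_s}{(1+\kappa\lambda_s)^2}\mathbf 1_{s=s'}+O(e^{-cm})\Big].\tag{22}$$

*Proof of Theorem 2.* The eigenvalues are $\pi^2|j|^2$ for $j\in\mathbb N_0^d$. For fixed $\kappa>0$, consider
$$\sum_{s\le d_*}\frac\kappa{1+\kappa\lambda_s}\qquad\text{and}\qquad\sum_{\lambda_s\le c_2m^2}\frac{\kappa^2\lambda_s}{(1+\kappa\lambda_s)^2}.$$
Both sums are of order $1$ for $d=1$ and of order $m^{d-2}$ for $d\ge3$. For $d=2$ we have $\lambda_s\sim4\pi s$, so both are asymptotic to $\frac1{4\pi}\log m^2\sim\frac1{2\pi}\log\log M$.

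The errors in (22) sum to $O(m^de^{-cm})=o(1)$. Thus (20) and (22) give matching bounds on $R_0(P)$. They also give $R_0(P)\asymp M^{2/d-1}\operatorname{tr}\mathcal T_\kappa\asymp M^{2/d}\mathcal U_\kappa(P)$. The bias was bounded after (18).

For $\kappa=0$ we have $V=a\le M\bar A$. Hence $R_0(P)\le\tau^2\operatorname{tr}\mathcal T_0/M\le Cm^d/M$, and the squared bias is at most $C/M$. ∎

*Proof of Theorem 3.* Given the pool, $e$ is centred Gaussian. By (22), any finite family of its coefficients converges to the stated limit. By (19), w.h.p.,
$$\mathbb E_\varepsilon\sum_{s>s_0}(1+\lambda_s)^{-r}\langle e,\varphi_s\rangle^2\le C\sum_{s>s_0}s^{-1-r}.$$
This tends to zero as $s_0\to\infty$, uniformly in $M$, which proves convergence in $H^{-r}$. The bias tends to zero by (18). ∎

## E Proof of Theorem 4

**Part 1.** If $\kappa m^2\not\to0$, apply Theorem 1 along a subsequence on which $\kappa m^2$ is bounded below. If $\kappa m^2\to0$, then (20) gives $R_0(P)\le C(\kappa+M^{-c})m^2\to0$, and the bias vanishes by (18).

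It remains to compare the reported errors in the second case. Fix $\eta>0$. Let $W\subseteq\mathcal P_{n_*}$ be given by Lemma 4(1) for the empirical distribution of the pool, and indicate the dependence on $\kappa$ by a subscript. On the subspace $\{g:\Pi g\in W\}$, whose codimension is at most $\eta d_*$, equations (12) and (17) give
$$\bar A_\kappa(g,g)-\bar A_0(g,g)\le C_\eta\kappa m^2\|g\|_*^2\le2C_\eta\kappa m^2\bar A_0(g,g).$$
All eigenvalues of $\mathcal T_0$ are at most $2$. Interlacing therefore yields
$$(1-o(1))(\operatorname{tr}\mathcal T_0-2\eta d_*)\le\operatorname{tr}\mathcal T_\kappa\le\operatorname{tr}\mathcal T_0.$$
For $\kappa=0$, (21) gives $t_s=\langle\varphi_s,u_s\rangle=1+o(1)$ whenever $\lambda_s\le c_2m^2$. Thus $\operatorname{tr}\mathcal T_0\ge cd_*$. As $\eta$ is arbitrary, the ratio of traces tends to one.

**Part 2.** Estimates (16), (17), (18) and (21) remain valid uniformly for $\sigma$ bounded away from zero. After passing to a subsequence, either $\sigma^2/M\to0$ or $\sigma^2\ge cM$.

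In the first case, apply (21) with $s=2$ and a fixed $g_2\in\mathcal H$ arbitrarily close to $u_2^*$ in $C^1$. This gives $\|u_2-u_2^*\|_\kappa\to0$, with $\|u_2\|_*$ bounded. By (16),
$$R(P)\ge\mathbb E_\varepsilon\langle e,\varphi_2\rangle^2\longrightarrow\frac{\beta\tau^2\lambda_2}{(1+\lambda_2)^2}>0.$$

In the second case, (18) gives $\|b\|_{\mathcal H}\le C$. Suppose that $\|b\|\to0$. Then $b\to0$ weakly in $\mathcal H$. Also $b\to0$ in $C^1$, since bounded subsets of $\mathcal H$ are relatively compact there. Taking $g=f$ in (18), we obtain
$$\sigma^2\big(\|f\|_{\mathcal H}^2+o(1)\big)=\sum_ir_i\cdot\nabla f(x_i)-a(b,f)=o(M).$$
This contradicts $\sigma^2\ge cM$ and $f\ne0$. ∎
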